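# Rounding the Feige–Lovász Relaxation for Entangled Provers, With Applications to Almost Satisfiable 2SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

The semidefinite relaxation of Feige and Lovász serves both to approximate MAX 2SAT and to study two prover proof systems whose provers share entanglement. We ask how well entangled provers can round it when each answer is one bit and the relaxation has value $1-\epsilon$, for small $\epsilon$. Classical provers achieve $1-\Theta(\sqrt\epsilon)$ in the worst case. Entangled provers achieve $1-\epsilon$ if the verifier checks only parities.

We show that for general one-bit games, and already for 2SAT, the worst-case entangled value is $1-\Theta\big(\sqrt{\epsilon/\log(1/\epsilon)}\big)$. The rounding algorithm replaces the random hyperplane by a spin measurement of random dimension, and uses $O(\log(1/\epsilon))$ EPR pairs. The matching integrality gap holds against unlimited entanglement.

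## 1 Introduction

We consider games in which a verifier draws a test $(i,j,f)$ from a known distribution. It sends question $i$ to Alice and question $j$ to Bob, receives one bit from each, and accepts if these bits satisfy the predicate $f$. The *loss* of a strategy is its probability of being rejected. Following Feige and Goemans [8], we distinguish three types of tests that depend on both answers.

1. **and-tests** accept one pair of answers, as in MAX DICUT.
2. **xor-tests** check that the answers are equal, or that they are different, as in MAX CUT.
3. **or-tests** accept three pairs of answers, as in MAX 2SAT. Each is an implication between two literals.

Feige and Goemans rounded the relaxation of Feige and Lovász [9] for such problems, by refining the hyperplane technique of Goemans and Williamson [10]. They also showed that a solution of loss zero can be rounded to a satisfying assignment. Their rounding produces classical provers. We ask what rounding can achieve if it may produce entangled provers. More precisely, if the relaxation has loss $\epsilon$, how small a loss can entangled provers guarantee?

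For classical provers the answer is known. Zwick [19] obtained $O(\epsilon^{1/3})$, and Charikar, Makarychev and Makarychev [4] obtained $O(\sqrt\epsilon)$. The odd cycle shows that the relaxation allows nothing better. Under the Unique Games Conjecture, neither does any other polynomial time algorithm [13].

For entangled provers, the known positive results give a linear loss for special tests. By Tsirelson's theorem [18], the relaxation is exact for xor-tests. Kempe, Regev and Toner [12] obtained loss $6\epsilon$ for all unique games, and asked to which other games quantum rounding applies. Beigi [1] proved a multiplicative guarantee of $0.68$ for all one-bit games, and pointed to [4] for the almost satisfiable case. On the negative side, Cleve, Culf and Taller [5] recently showed that approximating the entangled value of one-bit games is RE-hard, for values near $3/4$. We know of no earlier bound for general one-bit games that improves on the classical $O(\sqrt\epsilon)$, and of none that rules out $O(\epsilon)$.

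We show that the truth is neither of these. Let $(FL)$ denote the relaxation with nonnegativity constraints on all pairs of questions, as in [8]. Let $(FL_0)$ denote the weaker one that constrains only pairs that are asked together. Both are defined in Section 2.

**Theorem 1.** *Let $0<\epsilon\le 2^{-12}$, and let $q$ be an integer with $1\le q\le\frac1{12}\log_2(1/\epsilon)$. Every feasible solution of $(FL_0)$ of loss at most $\epsilon$ can be rounded, in randomized polynomial time, to a strategy that uses at most $q$ EPR pairs and has expected loss $O(\sqrt{\epsilon/q})$.*

**Theorem 2.** *For every sufficiently small $\epsilon>0$ there is a game with only or-tests for which $(FL)$ has loss at most $\epsilon$, while every entangled strategy has loss $\Omega\big(\sqrt{\epsilon/\log(1/\epsilon)}\big)$. This holds even for commuting-operator strategies.*

With the largest allowed $q$, the two bounds match. Thus entanglement gains an unbounded factor over the best classical guarantee, and logarithmically many EPR pairs suffice for the optimal order. Since $(FL_0)$ relaxes the entangled value, Theorem 1 is also an approximation algorithm. Given a one-bit game of entangled value at least $1-\epsilon$, it finds a strategy of value $1-O\big(\sqrt{\epsilon/\log(1/\epsilon)}\big)$. Theorem 2 shows that the linear loss of [12, 18] does not extend to 2SAT for this relaxation. It is an integrality gap, and not a computational hardness result.

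Several of our ingredients have earlier sources. Shifting a threshold in proportion to the bias of a variable comes from [4], and belongs to the non-uniform rounding schemes initiated in [8]. Rounding by a Gaussian projection to low dimension appears in [3], and Bell experiments with large spin go back to Mermin [15]. The proof of Theorem 2 uses Enflo's inequality on the cube [7] at many scales, somewhat as Newman and Rabinovich [17] use the parallelogram inequality on diamond graphs.

## 2 Formulations

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$.

### 2.1 The relaxations

We regard the question sets of Alice and Bob as disjoint. A solution consists of a unit vector $v_0$ and a unit vector $v_i$ for each question $i$. A *literal* is a question or its negation, and the negation of $i$ has vector $-v_i$. For literals $x,y$, define

$$b_x=v_0\cdot v_x,\qquad d(x,y)=1-v_x\cdot v_y,$$

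$$e(x,y)=\tfrac14(v_0+v_x)\cdot(v_0-v_y)=\tfrac14\big(d(x,y)-(b_y-b_x)\big).$$

We call $b_x$ the *bias* of $x$. The quantity $e(x,y)$ stands for the probability that $x$ is true and $y$ is false.

Each pair of answers that a test rejects is an event of this form. The loss of the solution on a test is the sum of the corresponding terms $e(x,y)$. Its loss on the game is the average over tests. The constraints are

$$e(x,y)\ge0\ \text{ and }\ e(y,x)\ge 0,\qquad\text{that is,}\qquad d(x,y)\ge|b_x-b_y|. \tag{1}$$

The relaxation $(FL)$ imposes (1) on all pairs of literals. These are inequalities (1)–(3) of [8], so for or-tests $(FL)$ is the program called $(SAT_3)$ there. The relaxation $(FL_0)$ imposes (1) only on literals of two questions that occur in a common test.

### 2.2 Entangled strategies

A commuting-operator strategy consists of a unit vector $\psi$ in a Hilbert space, operators $0\le P_i\le1$ for Alice, and operators $0\le Q_j\le 1$ for Bob. Every $P_i$ commutes with every $Q_j$. Both provers answer **true** with probability $\langle\psi,P_iQ_j\psi\rangle$. The other three probabilities are obtained by using $\bar P_i=1-P_i$ and $\bar Q_j=1-Q_j$. Ordinary tensor product strategies are a special case.

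We may assume that all the operators are projections. Indeed, the loss is affine in each operator, and each operator is an average of its spectral projections, which commute with the operators of the other prover.

From now on $\langle\cdot,\cdot\rangle$ denotes the real part of the inner product, unless it appears inside an absolute value. The vectors $\psi$, $(2P_i-1)\psi$ and $(2Q_j-1)\psi$ form a feasible solution of $(FL_0)$ with the same loss as the strategy (compare [12, Lemma 3.2]). Hence $(FL_0)$ relaxes the entangled value.

## 3 Almost satisfiable formulas

Suppose that $(FL_0)$ has a solution of loss $\epsilon$. Three special cases have linear loss.

If there are only and-tests, answer according to the sign of the bias. The relaxation accepts a test $x\wedge y$ with weight at most $\min(1+b_x,1+b_y)/2$. So every test that fails has loss at least $1/2$ in the relaxation, and the strategy has loss at most $2\epsilon$.

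If there are only xor-tests, Tsirelson's strategy has correlations exactly $v_i\cdot v_j$, and so has loss $\epsilon$.

If there are only unit tests and implications between unnegated questions, pick $\tau$ uniformly in $[-1,1]$ and answer **true** when $b_i>\tau$. Unit tests keep their loss. An implication $x\to y$ fails with probability $\max(0,b_x-b_y)/2$, which is at most $e(x,y)$ by (1). The loss is again at most $\epsilon$.

The last two methods conflict, since one ignores the biases and the other ignores everything else. The algorithm of Section 4 compromises between them. The game of Section 5 is built from just these two kinds of tests.

## 4 The algorithm

Let $J_1,J_2,J_3$ be the Hermitian spin matrices of dimension $D$, and write $J(w)=\sum_t w_tJ_t$ for $w\in R^3$. We use two standard facts. Let $u$ be a unit vector.

- The matrix $J(u)$ has simple spectrum $\Lambda_D=\{-\frac{D-1}2,-\frac{D-3}2,\ldots,\frac{D-1}2\}$.
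- Every $J(w)$ maps the eigenvector of $J(u)$ with eigenvalue $\mu$ into the span of those with eigenvalues $\mu-1,\mu,\mu+1$.

Put $\Delta=\sqrt{\epsilon q}$. The random choices below are independent, and are shared by the provers.

1. Choose $k$ uniformly in $\{1,\ldots,q\}$ and $r$ uniformly in $[1,2]$. Put $D=2^k$ and $\lambda=rD/\Delta$.
2. Choose a matrix $\Gamma$ with three rows and independent standard Gaussian entries. Put $u_i=\Gamma v_i/|\Gamma v_i|$.
3. The provers share a maximally entangled state of dimension $D$, that is, $k$ EPR pairs. On question $i$, Alice measures $J(u_i)$. On question $j$, Bob measures the transpose of $J(u_j)$.
4. A prover with question $i$ and outcome $\mu$ answers **true** if $\mu+\lambda b_i>0$.

The strategy is described by one direction and one threshold per question, so it can be sampled in polynomial time. Since $D^3\le\epsilon^{-1/4}$ and $q\le\epsilon^{-1/2}$, we have

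$$D^3\Delta\le1. \tag{2}$$

Negating $v_i$ negates both the outcome and the bias. Ties in step 4 have probability zero, because $0\notin\Lambda_D$. So we may apply the rule directly to literals.

We first explain why an improvement over $\sqrt\epsilon$ is possible. Consider an implication of loss zero along which the bias increases by $\delta$. If $\delta\ll\Delta/D$, the two outcomes rarely differ. If $\delta\gg\Delta/D$, the shift of the threshold absorbs their difference. Only $\delta\approx\Delta/D$ causes failure with probability of order $\Delta$. A given implication is therefore dangerous for only a bounded number of the $q$ dimensions.

**Lemma 3.** *Fix $D$ and unit vectors $u,u'\in R^3$, and put $\theta=|u-u'|$. Let $\mu,\mu'$ be the outcomes of Alice and Bob when they use the directions $u,u'$. Each outcome is uniform on $\Lambda_D$. For all real $\tau$ and all $L>0$,*

$$\Pr[\mu>\tau\ge\mu']\lesssim D\theta^2,\qquad \Pr[\mu>\tau,\ \mu'\le\tau-L]\lesssim\frac{D\theta^2+D^3\theta^4}{L^3}.$$

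*Proof.* Let $\phi_\mu$ and $\phi'_{\mu'}$ be the unit eigenvectors of $J(u)$ and $J(u')$. The pair $(\mu,\mu')$ has probability $|\langle\phi_\mu,\phi'_{\mu'}\rangle|^2/D$, so both marginals are uniform.

Put $V=J(u'-u)$, whose norm is at most $D\theta$. Then

$$(J(u')-\mu)\phi_\mu=V\phi_\mu,\qquad (J(u')-\mu)^2\phi_\mu=(J(u)-\mu)V\phi_\mu+V^2\phi_\mu .$$

By the second fact above, $\|(J(u)-\mu)V\phi_\mu\|\le\|V\|$. Taking squared norms gives

$$E[(\mu'-\mu)^2\mid\mu]\le D^2\theta^2,\qquad E[(\mu'-\mu)^4\mid\mu]\le2D^2\theta^2+2D^4\theta^4 .$$

Suppose that $\mu$ is the $\ell$-th smallest element of $\Lambda_D$ above $\tau$. The first event then requires $\mu-\mu'\ge\ell$, and the second requires $\mu-\mu'\ge\max(\ell,L)$. Apply Markov's inequality, multiply by $\Pr[\mu]=1/D$, and sum over $\ell$. The bounds follow from $\sum_\ell\ell^{-2}\le2$ and $\sum_\ell\max(\ell,L)^{-4}\le\frac43L^{-3}$. ∎

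**Lemma 4.** *Let $d=d(x,y)$ and $\theta=|u_x-u_y|$. Over the choice of $\Gamma$, we have $E\theta^2\lesssim d$ and $E\theta^4\lesssim d^{3/2}$.*

*Proof.* Since $\theta\le2$, we may assume that $0<d\le1/2$. Let $\varphi$ be the angle between $v_x$ and $v_y$, so that $\tan^2\varphi\le8d$. The vectors $u_x$ and $u_y$ are the directions of $g$ and $g+g'\tan\varphi$, where $g,g'$ are independent standard Gaussians in $R^3$. Hence $\theta\le2\tan\varphi\,|g'|/|g|$.

Since $\Pr[|g|\le a]\lesssim a^3$, we obtain $\Pr[\theta>z]\lesssim\min(1,d^{3/2}/z^3)$. Integrate this against $2z\,dz$ and $4z^3\,dz$ over $[0,2]$. ∎

**Lemma 5.** *Let $x$ be a literal of Alice and $y$ a literal of Bob that satisfy (1). Then*

$$\Pr[x\text{ is true and }y\text{ is false}]\lesssim \frac{e(x,y)}\Delta+\frac\Delta q .$$

*Proof.* Write $e=e(x,y)$, $d=d(x,y)$ and $\delta=b_y-b_x$. Thus $d=\delta+4e$ and $|\delta|\le d$. Put $\tau=-\lambda b_x$. Up to ties, the event in question is that $\mu>\tau$ and $\mu'<\tau-\lambda\delta$.

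*Case 1: $\delta\le4e$.* Here $|\delta|\le d\le8e$. The event implies that either $\mu>\tau\ge\mu'$, or $b_y<-\mu'/\lambda<b_x$. For each $D$, the first possibility has probability $O(Dd)=O(e/\Delta)$, by Lemmas 3 and 4 and by (2).

For the second, we bound the density of $W=-\mu'/\lambda$ for fixed $D$. The outcome $\mu'$ is uniform and independent of $r$. Given $\mu'$, the density of $W$ is at most $4D/(\Delta|\mu'|)$. It is nonzero at a point $w\neq 0$ only if $\mu'$ has the sign of $-w$ and $c\le|\mu'|\le2c$, where $c=|w|D/\Delta$. There are at most $c+1$ such values of $\mu'$, and each has $1/|\mu'|\le\min(2,1/c)$. So their reciprocals sum to at most $3$ in absolute value.

Averaging over $\mu'$ shows that $W$ has density at most $12/\Delta$. The second possibility therefore has probability at most $12|\delta|/\Delta\lesssim e/\Delta$.

*Case 2: $\delta>4e$.* Here $\delta>0$ and $d\le2\delta$. Fix $D$ and put $\kappa=D\delta/\Delta$, so that $\lambda\delta\ge\kappa$. By Lemma 4 and the first bound of Lemma 3, the probability of the event is $O(D\delta)=O(\Delta\kappa)$. By the second bound, with $L=\kappa$, it is at most a constant times

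$$\frac{D\delta+D^3\delta^{3/2}}{\kappa^3}=\frac{\Delta}{\kappa^2}+\frac{\Delta\,(D^3\Delta)^{1/2}}{\kappa^{3/2}} .$$

By (2), the probability is thus $O(\Delta\min(\kappa,\kappa^{-3/2}))$. As $k$ runs from $1$ to $q$, the number $\kappa$ doubles at each step, so these bounds sum to $O(\Delta)$. Their average is $O(\Delta/q)$. ∎

*Proof of Theorem 1.* A test rejects at most four pairs of answers. Summing Lemma 5 over these pairs and averaging over tests gives loss $O(\epsilon/\Delta+\Delta/q)=O(\sqrt{\epsilon/q})$. ∎

## 5 A bad instance

The relaxation does not know that implications are transitive. A long chain of nearly free implications can join two vectors that are far apart. For entangled provers transitivity can also fail, as in Hardy's paradox [11]. However, it holds approximately once we check that the provers give equal answers to equal questions. We exploit this difference at logarithmically many scales.

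### 5.1 The game

We describe the game by terms on a single set of variables, of which each prover has a copy. To *check* a term, the verifier sends its two variables to the provers in random order. In particular, checking $z=z$ means asking both provers about $z$ and comparing the answers.

Let $m$ be a large integer, and put

$$N=2^{3m},\qquad B=2^{2m},\qquad \Delta=B/N=2^{-m}.$$

There is a *main variable* $x_{a,u}$ for each *level* $a\in\{1,\ldots,B\}$ and each $u\in\{-1,1\}^N$.

Consider $x=x_{a,u}$ and $y=x_{a',u'}$, where $s=a'-a>0$ and the Hamming distance $\mathrm{ham}(u,u')$ is at most $B$. Put

$$L^2=4s+4\,\mathrm{ham}(u,u'),\qquad n=\lceil3L^2/s\rceil .$$

We join $x$ to $y$ by a path $x=z_0,z_1,\ldots,z_{3n}=y$. Its interior variables are new, and belong to no other path. The *path test* checks a uniformly chosen term among the $3n$ implications $z_{i-1}\to z_i$ and the $3n+1$ equalities $z_i=z_i$.

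For a power of two $h\le N$, divide the coordinates into $N/h$ consecutive blocks of length $h$. An *$h$-pair* $(u,u')$ is drawn as follows. The vector $u$ is uniform. With probability $1/2$ we put $u'=u$, and otherwise $u'$ is obtained from $u$ by negating a uniformly chosen block. This distribution is symmetric in $u$ and $u'$.

Let $H=\{1,2,4,\ldots,B/2\}$, a set of $2m$ scales. The verifier uses two kinds of tests.

- **The scale $h$ test**, for $h\in H$. Choose levels $a<a'$ with probability $\exp(-(a'-a)^2/4h^2)/Z_h$, where $Z_h$ is the normalizing constant. Choose an $h$-pair $(u,u')$. Run the path test from $x_{a,u}$ to $x_{a',u'}$.
- **The closing test.** Choose $a,a',u$ uniformly and independently. Check either $x_{a,u}=x_{a',u}$ or $x_{a,u}\ne x_{a',-u}$, each with probability $1/2$.

The verifier runs the closing test with probability $\Delta/m$. Otherwise it runs the scale $h$ test for a uniform $h\in H$.

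Since $h\le B/2$, we have $Z_h=\Theta(Bh)$, and in the scale $h$ test $E[s]\lesssim h$. The path in this test has length $O(1+h/s)$.

### 5.2 The vectors

We first give each variable $z$ a point $p_z$ in Euclidean space and a real level $a_z\in[1,B]$. Let $\chi_a\in\{-1,1\}^B$ have its first $a$ entries positive and the rest negative. The main variable $x_{a,u}$ has level $a$ and point $(u,\chi_a,\sqrt B)$.

These points have squared norm $N+2B$. Any two main variables satisfy $|p_x-p_y|^2\ge4|a_x-a_y|$. The ends of a path are at distance $L$, and $4s\le L^2\le8B$.

For the path from $x$ to $y$, define $\rho>0$ by $2n\rho^2+L^2/n=s$, and put $T=n\rho$. Since $L^2/n\le s/3$, we have $\rho\ge L/n$. Also $T^2\le ns/2\le2L^2$. Hence

$$L\le T\le4\sqrt B .$$

Let $w$ be a unit vector in a new coordinate, used by this path alone. The points of the path follow three sides of a rectangle,

$$p_x\ \longrightarrow\ p_x+Tw\ \longrightarrow\ p_y+Tw\ \longrightarrow\ p_y ,$$

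with $n$ equal steps along each side. We call the first and third sides *vertical*. At each step the level increases by the squared length of the step. By the choice of $\rho$, the total increase is $s$, as required.

**Lemma 6.** *For all variables $z,z'$:*

*(i) $|p_z-p_{z'}|^2\ge|a_z-a_{z'}|$, with equality if $z,z'$ are consecutive on a path;*

*(ii) $N\le|p_z|^2\le N+18B$, and $\big||p_z|^2-|p_{z'}|^2\big|\lesssim\sqrt B\,|p_z-p_{z'}|$.*

*Proof.* For $z$ interior to a path, write $p_z=\bar p_z+t_zw$, where $\bar p_z$ lies on the segment between the ends. Let the *anchor* $c(z)$ be an end nearest to $\bar p_z$, and let $o_z=|\bar p_z-p_{c(z)}|\le L/2$. A main variable is its own anchor, with $\bar p_z=p_z$ and $t_z=o_z=0$. We claim that

$$t_z^2-o_z^2\ge|a_z-a_{c(z)}|. \tag{3}$$

On a vertical side, $i$ steps from the anchor, this reads $i^2\rho^2\ge i\rho^2$. On the top side, the left-hand side is at least $T^2-L^2/4\ge3L^2/4\ge s$. This proves (3).

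For an interior variable we also have $|p_z|^2=N+2B+t_z^2-o_z(L-o_z)$. Hence, for every variable,

$$0\le|p_z|^2-(N+2B)\le t_z^2\le16B. \tag{4}$$

This gives the first part of (ii).

Suppose that $z,z'$ are not interior to the same path. Then

$$|p_z-p_{z'}|^2=t_z^2+t_{z'}^2+|\bar p_z-\bar p_{z'}|^2\ \ge\ (t_z^2-o_z^2)+(t_{z'}^2-o_{z'}^2)+\tfrac13|p_{c(z)}-p_{c(z')}|^2 .$$

Now (i) follows from (3) and the bound for main variables. By (4), the squared norms differ by at most $\max(t_z^2,t_{z'}^2)\le4\sqrt B\,|p_z-p_{z'}|$, which gives (ii).

Suppose that $z,z'$ are interior to the same path. If they lie on opposite vertical sides, their squared distance is at least $L^2\ge s$. Otherwise they are $i$ vertical and $j$ horizontal steps apart along the path, and

$$|p_z-p_{z'}|^2=i^2\rho^2+j^2L^2/n^2\ \ge\ i\rho^2+jL^2/n^2=|a_z-a_{z'}| .$$

On the rectangle, the squared norm is the function $N+2B+t^2-o(L-o)$ of the coordinates $o\in[0,L]$ and $t\in[0,T]$. Its gradient has length at most $2T+L\le12\sqrt B$, which gives (ii).

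Equality for consecutive variables holds by construction. ∎

**Lemma 7.** *The relaxation $(FL)$ of this game has loss $O(\Delta^2/m)$.*

*Proof.* Put $\hat p_z=p_z/|p_z|$. We have the identity

$$2|p||p'|(1-\hat p\cdot\hat p')=|p-p'|^2-(|p|-|p'|)^2 .$$

By Lemma 6(ii), $(|p_z|-|p_{z'}|)^2\lesssim\Delta|p_z-p_{z'}|^2$. So there is an absolute constant $C_1$ such that

$$(1-C_1\Delta)\frac{|p_z-p_{z'}|^2}{2N}\ \le\ 1-\hat p_z\cdot\hat p_{z'}\ \le\ \frac{|p_z-p_{z'}|^2}{2N}. \tag{5}$$

Take $v_0$ orthogonal to all the points. Give both copies of $z$ the vector

$$v_z=b_zv_0+\sqrt{1-b_z^2}\;\hat p_z,\qquad\text{where}\quad b_z=\big(1-(C_1+1)\Delta\big)\frac{a_z}{2N}\in[0,\Delta/2].$$

Write $b=b_z$, $b'=b_{z'}$ and $\gamma=\sqrt{(1-b^2)(1-b'^2)}\in[1-\Delta,1]$. Then

$$d(z,z')=(1-bb'-\gamma)+\gamma\,(1-\hat p_z\cdot\hat p_{z'}). \tag{6}$$

The first term lies in $[0,(b-b')^2]$, because $(1-bb')^2-\gamma^2=(b-b')^2$ and $1-bb'+\gamma\ge1$.

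*Feasibility.* Lemma 6(i), (5) and (6) give $d(z,z')\ge|b-b'|$. This is (1) for two literals of the same sign.

For literals of opposite signs we need $1+v_z\cdot v_{z'}\ge b+b'$. All the points share the coordinate $\sqrt B$, so

$$1+\hat p_z\cdot\hat p_{z'}=\tfrac12|\hat p_z+\hat p_{z'}|^2\ge\frac{2B}{N+18B}\ge\Delta .$$

Hence $1+v_z\cdot v_{z'}\ge1+\gamma\,\hat p_z\cdot\hat p_{z'}\ge\Delta\ge b+b'$.

*Loss.* The equalities $z=z$ have loss zero. Consider a step $z\to z'$ of a path, with level increase $\beta=|p_z-p_{z'}|^2\le s$. By (5) and (6),

$$4e(z,z')\le(b-b')^2+(C_1+1)\Delta\frac\beta{2N}\lesssim\frac{\Delta s}N .$$

The scale $h$ test thus has loss $O(\Delta h/N)$. The average of this over $H$ is $O(\Delta B/(Nm))=O(\Delta^2/m)$.

In the closing test, the inner product of the two vectors is $1-O(\Delta)$ for an equality and $-1+O(\Delta)$ for an inequality. This test therefore has loss $O(\Delta)$, and it has weight $\Delta/m$. ∎

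### 5.3 The provers

Fix a commuting-operator strategy with projections $P_z,Q_z$. Define nonnegative numbers $\nu(x,y)$ and $\sigma_x$ by

$$\nu(x,y)^2=\|P_x\bar Q_y\psi\|^2+\|Q_x\bar P_y\psi\|^2,\qquad\sigma_x=\|(P_x-Q_x)\psi\| .$$

Checking $x\to y$ rejects with probability $\nu(x,y)^2/2$. Checking $x=x$ rejects with probability $\sigma_x^2$. We also put

$$\xi_x=P_x\psi\oplus Q_x\psi,\qquad R(x,y)=\langle\xi_x,\ \bar P_y\psi\oplus\bar Q_y\psi\rangle=\|\xi_x\|^2-\langle\xi_x,\xi_y\rangle .$$

**Lemma 8.** *For all $x,y$, we have $R(x,y)\ge-(\sigma_x^2+\sigma_y^2)/2$. If $x,y$ are the ends of a path of length $\ell$ whose test rejects with probability $r$, then*

$$R(x,y)\lesssim\ell^2r\qquad\text{and}\qquad\sigma_x^2+\sigma_y^2\lesssim\ell r .$$

*Proof.* Expanding the inner product gives

$$\big\langle(P_x-Q_x)\psi,\ (\bar P_y-\bar Q_y)\psi\big\rangle=R(x,y)-\nu(x,y)^2 .$$

Thus $|R(x,y)-\nu(x,y)^2|\le\sigma_x\sigma_y$, which proves the first claim.

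For any three variables $x,z,y$, commutativity between the provers gives

$$Q_x\bar P_y\psi=\bar P_y\,(Q_x\bar P_z\psi)+Q_x\,(Q_z\bar P_y\psi)+Q_x\bar P_y\,(P_z-Q_z)\psi .$$

The same identity holds with $P$ and $Q$ exchanged. Projections do not increase norms, so

$$\nu(x,y)\le\nu(x,z)+\nu(z,y)+\sqrt2\,\sigma_z .$$

Along the path we have $\sum_i\nu(z_{i-1},z_i)^2+\sum_i\sigma_{z_i}^2\le2(2\ell+1)r$. This bounds $\sigma_x^2+\sigma_y^2$. Iterating the previous inequality and applying Cauchy–Schwarz gives $\nu(x,y)^2\le4(2\ell+1)^2r$. Finally, $R(x,y)\le\nu(x,y)^2+\sigma_x\sigma_y$. ∎

Write $\xi_{a,u}$ and $\sigma_{a,u}$ for the quantities attached to $x_{a,u}$. For each power of two $h\le N$, define a positive semidefinite $B\times B$ matrix by

$$K_h(a,a')=E\,\big\langle\xi_{a,u}-\xi_{a,u'},\ \xi_{a',u}-\xi_{a',u'}\big\rangle,$$

where $(u,u')$ is an $h$-pair. Let $\eta_h$ be the rejection probability of the scale $h$ test. Let $r_h(a,a')$ be the same probability conditioned on the levels $a<a'$.

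**Lemma 9.** *(i) $K_{2h}\preceq2K_h$ whenever $2h\le N$.*

*(ii) For $h\in H$ and $s=a'-a>0$, we have $K_h(a,a')\lesssim(1+h/s)^2\,r_h(a,a')$.*

*(iii) $\mathrm{tr}\,K_1\lesssim1+B\eta_1$.*

*Proof.* (i) For $c\in R^B$, put $F(u)=\sum_ac_a\xi_{a,u}$. In terms of the Fourier coefficients of $F$,

$$c^TK_hc=E\|F(u)-F(u')\|^2=2\sum_S\pi_h(S)\,\|\hat F(S)\|^2 ,$$

where $\pi_h(S)$ is the fraction of blocks of length $h$ that meet $S$ in an odd number of coordinates. Every odd block of length $2h$ has an odd half, so $\pi_{2h}(S)\le2\pi_h(S)$.

(ii) By the definition of $R$ and the symmetry of $h$-pairs,

$$K_h(a,a')=2E\,R(x_{a,u},x_{a',u'})-2E\,R(x_{a,u},x_{a',u})\ \le\ E\big[2R(x_{a,u},x_{a',u'})+\sigma_{a,u}^2+\sigma_{a',u'}^2\big].$$

The inequality uses the first claim of Lemma 8, and the fact that $u$ and $u'$ have the same distribution. Now apply the second claim of Lemma 8, with $\ell\lesssim1+h/s$.

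(iii) For $a<B$, let $M_a=E\|\xi_{a,u}-\xi_{a+1,u'}\|^2$, where $(u,u')$ is a $1$-pair. Since $u'=u$ with probability $1/2$, we have $E\|\xi_{a,u}-\xi_{a+1,u}\|^2\le2M_a$. Passing from $\xi_{a,u}$ to $\xi_{a,u'}$ through $\xi_{a+1,u'}$ gives $K_1(a,a)\le2M_a+4M_a$. Also $K_1(B,B)\le2$.

Now $\|\xi_x-\xi_y\|^2=2R(x,y)+\|\xi_y\|^2-\|\xi_x\|^2$, and $\|\xi_x\|^2\le2$. The squared norms telescope when we sum over $a$. The paths between adjacent levels in the scale $1$ test have bounded length, so Lemma 8 gives

$$\sum_aM_a\lesssim1+\sum_ar_1(a,a+1)\lesssim1+Z_1\eta_1\lesssim1+B\eta_1 .\qquad∎$$

**Lemma 10.** *Every commuting-operator strategy has loss $\Omega(\Delta/m)$.*

*Proof.* Let $\zeta$ be the rejection probability of the closing test. If $\zeta>1/4$ we are done, so assume that $\zeta\le1/4$.

For $h\in H$, let $g_h$ be the matrix with entries $\exp(-(a-a')^2/h^2)$. Let $g_B$ be the all-ones matrix. These matrices are positive semidefinite. For $h\in H\cup\{B\}$, define

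$$\Phi_h=\frac1h\,\mathrm{tr}(g_hK_h).$$

We show that $\Phi_1$ is small, that $\Phi_B$ is large, and that each increase is paid for by one of the scale tests.

*The finest scale.* The row sums of $g_1$ are at most $2$, so $g_1\preceq2I$. By Lemma 9(iii), $\Phi_1\lesssim1+B\eta_1$.

*From one scale to the next.* Let $h\in H$ and $s=|a-a'|$. Then

$$0\le g_{2h}(a,a')-g_h(a,a')\lesssim\min(1,s^2/h^2)\,\exp(-s^2/4h^2).$$

For $2h<B$ this is immediate. For $2h=B$ it holds because the exponential on the right is then at least $\exp(-1)$. In particular, the difference vanishes on the diagonal.

By Lemma 9(i), $\Phi_{2h}\le\mathrm{tr}(g_{2h}K_h)/h$. Since $\min(1,s^2/h^2)(1+h/s)^2\le4$, Lemma 9(ii) gives

$$\Phi_{2h}-\Phi_h\ \le\ \frac1h\,\mathrm{tr}\big((g_{2h}-g_h)K_h\big)\ \lesssim\ \frac1h\sum_{a<a'}\exp(-s^2/4h^2)\,r_h(a,a')=\frac{Z_h\eta_h}h\ \lesssim\ B\eta_h .$$

*The coarsest scale.* Put $Y(u)=E_a\,(P_{a,u}-P_{a,-u})\psi$. In the closing test, the probability of acceptance minus that of rejection is

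$$1-2\zeta=E_{u,a'}\big\langle Y(u),\ (2Q_{a',u}-1)\psi\big\rangle .$$

The second vector in this inner product has norm $1$, so $E\|Y(u)\|^2\ge1/4$. By Lemma 9(i), $K_N/N\preceq K_B/B$. An $N$-pair is antipodal with probability $1/2$. Therefore

$$\Phi_B\ \ge\ \frac1N\,\mathrm{tr}(g_BK_N)\ \ge\ \frac{B^2}{2N}\,E\|Y(u)\|^2\ \ge\ \frac{2^m}8 .$$

Combining the three estimates gives

$$2^m\lesssim1+B\sum_{h\in H}\eta_h .$$

For large $m$, this implies $\sum_h\eta_h\gtrsim2^m/B=\Delta$. Each scale test has weight at least $1/(4m)$, so the loss is $\Omega(\Delta/m)$. ∎

*Proof of Theorem 2.* Replace each equality and each inequality by a uniformly chosen one of its two clauses. This halves the loss of that test, both for strategies and for vector solutions. The new game has only or-tests, and Lemmas 7 and 10 still hold for it.

Let $C\Delta^2/m$ be the bound of Lemma 7, and take the least $m$ for which this is at most $\epsilon$. Then $\Delta^2/m=\Theta(\epsilon)$ and $m=\Theta(\log(1/\epsilon))$. Hence $\Delta/m=\Theta\big(\sqrt{\epsilon/\log(1/\epsilon)}\big)$. ∎

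## 6 Discussion

Table 1 collects the bounds for the three types of tests. Its classical $\sqrt\epsilon$ entries come from [4] and from the odd cycle game [6]. For the latter one takes $v_0$ orthogonal to all other vectors, and splits each xor-test into two clauses if or-tests are required.

| Tests | Classical provers | Entangled provers |
|---|---|---|
| and | at most $2\epsilon$ | at most $2\epsilon$ |
| xor | $\Theta(\sqrt\epsilon)$ | at most $\epsilon$ |
| or, or arbitrary | $\Theta(\sqrt\epsilon)$ | $\Theta\big(\sqrt{\epsilon/\log(1/\epsilon)}\big)$ |

Table 1: Worst-case loss of the best strategy, over one-bit games for which $(FL)$ has loss at most $\epsilon$, for small $\epsilon$.

Three questions remain open.

1. Is the bound $\sqrt{\epsilon/q}$ optimal for every number $q\le\frac1{12}\log_2(1/\epsilon)$ of EPR pairs? Theorem 2 shows this only when $q$ is of order $\log(1/\epsilon)$.

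2. Do stronger relaxations allow better entangled rounding? Our vectors violate the triangle inequalities of [8, Section 2.3], since consecutive steps along a side of a rectangle are nearly collinear. Theorem 2 therefore says nothing about relaxations that include them. Nor does it cover higher levels of the hierarchy of Navascués, Pironio and Acín [16]. It is conceivable that one of these can be rounded with loss close to linear.

3. What is the best multiplicative guarantee? Classical rounding gives $0.874$ for arbitrary one-bit games [2] and $0.940$ for or-tests [14]. We have not improved these ratios, since our analysis concerns small $\epsilon$. Spin measurements with optimized thresholds are a natural candidate for doing so.
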